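\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb,mathrsfs,geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\tW}{\widetilde{W}_n}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}

\title[The spectral maximum of perturbed free random variables]
{Sharp rates of convergence for the spectral maximum of perturbed free random variables}
\author{Claude}
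\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Take $n$ free random variables with the classical extreme value distribution $\Phi_\gamma$, normalized in the standard way. Ueda proved that their spectral maximum is within Kolmogorov distance $1/n$ of the free extreme value distribution, for every $\gamma$. For $n\ge3$ and $0<\eps\le1$ we determine, up to constants depending only on $\gamma$, the largest distance that can occur when each normalized variable is moved by at most $\eps$ in operator norm, inside an arbitrary tracial $W^*$-probability space. There are five regimes of $\gamma$; in the Fr\'echet case the answer is $1/n+\eps^{2/3}$. This gives the exact order of the perturbations under which the rate $1/n$ survives. For $\gamma\ge0$ and $\gamma<-2$ we also find the leading constant, in the range where the term with exponent $2/3$ dominates.
\end{abstract}

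\maketitle

\section{Introduction}

\subsection{Classical extreme value theory}
Up to affine changes, the limit laws for maxima of independent, identically distributed random variables are $\Phi_\gamma=e^{-t}$, $\gamma\in\R$, where
\[
t(x)=\begin{cases}
e^{-x}, & \gamma=0\quad\text{(Gumbel)},\\
x^{-\gamma}\ \text{ for }x>0,\quad \infty\ \text{ for }x\le0, & \gamma>0\quad\text{(Fr\'echet)},\\
|x|^{|\gamma|}\ \text{ for }x<0,\quad 0\ \text{ for }x\ge0, & \gamma<0\quad\text{(Weibull)}.
\end{cases}
\]
For rates of convergence in the Kolmogorov distance $d_K(F,G)=\sup_x|F(x)-G(x)|$, see Smith \cite{S}, Resnick \cite{R} and Kusumoto and Takeuchi \cite{KT}. These rates are stable. If every normalized variable is changed by at most $\eps$, then so is the maximum. Hence the distance to $\Phi_\gamma$ grows by $O(\eps)$, or by $O(\eps^{|\gamma|})$ when $-1<\gamma<0$.

\subsection{Free extreme value theory}
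Ben Arous and Voiculescu \cite{BV} studied the maximum $X_1\lor\cdots\lor X_n$ of free self-adjoint operators in Olson's spectral order \cite{O}. The limit laws are now the free extreme value distributions $\Psi_\gamma=\max\{1-t,0\}$. Ueda \cite{U22} estimated the rate of convergence by Stein's method. Later, Kindaichi and Ueda \cite{KU} obtained rates for densities under von Mises conditions; see also \cite[Lemma 2.2]{U25}.

We write $\sF_X$ for the distribution function of $X$. By a \emph{normalized free sample} we mean free variables $X_1,\dots,X_n$ with $\sF_{X_i}=\Phi_\gamma^{1/n}$. It arises from a free sample of $\Phi_\gamma$ by subtracting $\log n$ if $\gamma=0$, and by dividing by $n^{1/\gamma}$ otherwise. For $W_n=X_1\lor\cdots\lor X_n$, the main application in \cite{U22} is the bound
\begin{equation}\label{ueda}
d_K(\sF_{W_n},\Psi_\gamma)\le\frac1n\qquad\text{for every }\gamma\in\R .
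\end{equation}

These results assume exact freeness, and the classical stability argument is not available, because the spectral maximum is not norm continuous. Indeed, $P\lor P=P$ for a rank one projection $P$ on $\C^2$, while $P\lor Q=1$ for every other rank one projection $Q$, however close to $P$. We ask how far \eqref{ueda} extends to variables that are only close to free ones.

\subsection{Main result}
Define
\[
D_\gamma(n,\eps):=\sup d_K(\sF_{\tW},\Psi_\gamma),\qquad \tW:=Y_1\lor\cdots\lor Y_n .
\]
The supremum runs over all tracial $W^*$-probability spaces, all normalized free samples $X_1,\dots,X_n$ in them, and all self-adjoint $Y_1,\dots,Y_n$ in them with $\|Y_i-X_i\|\le\eps$. The symbol $\asymp$ means equality up to positive factors depending only on $\gamma$.

\begin{thm}\label{main}
For all $n\ge3$ and $0<\eps\le1$,
\[
D_\gamma(n,\eps)\asymp\frac1n+
\begin{cases}
(\eps/\log n)^{2/3}+\eps\log(e/\eps), & \gamma=0,\\
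\eps^{2/3}, & \gamma>0,\\
(n^{1/\gamma}\eps)^{2/3}+\eps\log(e/\eps), & \gamma<-2,\\
\eps\log(e/\eps), & -2\le\gamma\le-1,\\
\eps^{|\gamma|}, & -1<\gamma<0.
\end{cases}
\]
For $\gamma\notin(-1,0)$, this remains true if each $Y_i$ is required to be unitarily conjugate to $X_i$.
\end{thm}

\begin{cor}
Let $0<\eps_n\le1$. Then $D_\gamma(n,\eps_n)=O(1/n)$ if and only if $\eps_n=O(\eps_n^*)$, where in the five cases above, respectively,
\[
\eps_n^*=n^{-3/2}\log n,\qquad n^{-3/2},\qquad n^{-3/2-1/\gamma},\qquad \frac1{n\log n},\qquad n^{1/\gamma}.
\]
\end{cor}

So the rate in \eqref{ueda} is the same for all $\gamma$, but its stability is not. Unless $-1<\gamma<0$, a perturbation of size $o(1/n)$ can destroy this rate without changing the law of any single variable.

We can also compute the constant in front of the term with exponent $2/3$. Put
\[
h_n:=\frac1{\log n}\quad(\gamma=0),\qquad
h_n:=\frac{\gamma}{\gamma+1}\quad(\gamma>0),\qquad
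h_n:=\Gamma(1+2/\gamma)^{1/2}\,n^{1/\gamma}\quad(\gamma<-2).
\]

\begin{thm}\label{sharp}
Let $\gamma\ge0$ or $\gamma<-2$. If $\eps_n\in(0,1]$ and $1/n+\eps_n\log(e/\eps_n)=o\big((h_n\eps_n)^{2/3}\big)$, then
\[
D_\gamma(n,\eps_n)\sim\Big(\frac{2\sqrt3}{\pi}\,h_n\eps_n\Big)^{2/3},\qquad n\to\infty .
\]
This remains true if each $Y_i$ is required to be unitarily conjugate to $X_i$.
\end{thm}

The upper bounds come from an explicit inequality for an arbitrary sample distribution (Theorem \ref{upper}). The lower bounds come from two constructions in Section \ref{sec:ex}. The first removes the small singular values of a circular element, as in the Eckart--Young theorem \cite{EY}. The second uses crossed products to make $\log(1/\eps)$ spectral scales act together. The last three sections treat the three types.

We know of no earlier perturbation bound for free extreme values. The closest result that we know is finite-dimensional: Breiding and Vannieuwenhoven \cite{BrV} express the distance from a tuple of subspaces to the linearly dependent tuples by a least singular value. Our estimates for a single spectral projection follow the methods of Heinz \cite{He} and of Davis and Kahan \cite{DK}.

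\section{Preliminary}

Let $(\cM,\tau)$ be a tracial $W^*$-probability space acting on $L^2(\cM,\tau)$, and let $\|a\|_2=\tau(a^*a)^{1/2}$. Random variables are self-adjoint operators affiliated with $\cM$. We identify a projection with its range. We often use that $\tau(P\land Q)\ge\tau(P)+\tau(Q)-1$, and that the left and right supports of an operator have equal traces. The letters $c,C$ denote positive constants depending at most on $\gamma$.

The spectral maximum is determined by $\ind_{(-\infty,x]}(\bigvee_iY_i)=\bigwedge_i\ind_{(-\infty,x]}(Y_i)$. By \cite{BV}, free projections satisfy
\begin{equation}\label{join}
\tau(P_1\lor\cdots\lor P_n)=\min\Big\{1,\sum_i\tau(P_i)\Big\}.
\end{equation}
Let $\mu_n$ be the law with distribution function $e^{-t/n}$, and let $\nu_n=n\mu_n$. The density of $\nu_n$ is $|t'|e^{-t/n}$, and $\sF_{W_n}(x)=\max\{1-\nu_n((x,\infty)),0\}$. The left endpoint $A_n$ of the law of $W_n$ satisfies
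\[
\nu_n((A_n,\infty))=1,\qquad t(A_n)=-n\log(1-1/n)\in(1,2),\qquad \Psi_\gamma(A_n)=0 .
\]

We need two groups of standard facts; see \cite{NS,VDN}.

\smallskip
(F1) Let $Z$ be a circular element of variance one. Then $Z^*Z$ has the density $\frac1{2\pi}\sqrt{(4-z)/z}$ on $(0,4)$, and $qZ^*Zq\ge(1-\sqrt{\tau(q)})^2q$ for every projection $q$ free from $Z$. Suppose that $Z$, a second circular element $Z'$ and an abelian algebra $\cD$ are free. For $d_j\in\cD$, the free cumulant of $Zd_1Z^*,\dots,Zd_mZ^*$ is $\tau(d_1\cdots d_m)$, and $Z\cD Z^*$ is free from $Z'\cD Z'^*$. Hence, for orthogonal projections $p_1,\dots,p_n\in\cD$, the $n$ sets $Zp_i\cD Z^*\cup Z'p_i\cD Z'^*$ are free.

\smallskip
(F2) Let $\mu$ be a law and $\Omega$ a Borel set with $\mu(\Omega)<1$. Let $\cB\subset L^\infty(\mu)$ consist of the functions that are constant off $\Omega$. If $X_1,\dots,X_n$ are free with law $\mu$, and $\cB_i=\{\varphi(X_i):\varphi\in\cB\}$, then $W^*(X_i)$ is free over $\cB_i$ from $\cA=W^*(\cB_1,\dots,\cB_n)$. Conversely, let any $\cA$ contain free copies $\cB_1,\dots,\cB_n$ of $\cB$. Amalgamating a copy of $L^\infty(\mu)$ over each $\cB_i$ \emph{completes} them to free variables $X_i$ of law $\mu$, with $W^*(X_i)$ free from $\cA$ over $\cB_i$. Both statements follow from $(\cC*\cB)*_{\cB}L^\infty(\mu)=\cC*L^\infty(\mu)$. The projection $R_i=\ind_{\R\setminus\Omega}(X_i)$ is minimal in $\cB_i$. So in both situations $R_i\cA R_i$ and $W^*(X_i)R_i$ are free in the corner $R_i\cM R_i$ with its normalized trace.

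\smallskip
The next estimates are of the Haagerup--Voiculescu type \cite{H,V}.

\begin{lem}\label{norm}
Let $a$ and $b$ be bounded and belong to free subalgebras. Then
\[
\|ab\|\le\|a\|_2\|b\|+\|a\|\|b\|_2 .
\]
If $a=F$ is a projection, then also $\|FbF-\tau(b)F\|\le4\sqrt{\tau(F)}\,\|b\|$.
\end{lem}

\begin{proof}
In the free product Hilbert space, let $\Pi$ project onto the reduced words whose first letter is in the algebra of $b$. Then $\|a\Pi\|\le\|a\|_2$ and $\|(1-\Pi)b\|\le\|b\|_2$, which gives the first bound. For $b_0=b-\tau(b)$ we have $(1-\Pi)b_0(1-\Pi)=0$. Thus $Fb_0F=F\Pi b_0F+F(1-\Pi)b_0\Pi F$, which gives the second.
\end{proof}

\begin{lem}\label{neutral}
For a bounded self-adjoint $T$ in a $\mathrm{II}_1$ factor, there is a projection $E$ with $ETE=0$ and $\tau(E)\ge1-\max\{\tau(\operatorname{supp}T_+),\tau(\operatorname{supp}T_-)\}$.
\end{lem}

\begin{proof}
Suppose that $T_+$ has the larger support. Choose a partial isometry $u$ from $\operatorname{supp}T_-$ into $\operatorname{supp}T_+$, and let $E$ be the kernel of $T_+^{1/2}-uT_-^{1/2}$.
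\end{proof}

\section{Upper bounds}

We first bound the density of a sum of free positive operators with small supports.

\begin{lem}\label{edge}
Let $n\ge3$, and let $H_1,\dots,H_n$ be free, identically distributed, bounded and positive, with $p:=\tau(\operatorname{supp}H_1)\in(0,1/n]$. Suppose that $k:=n\tau(H_1^{-1})<\infty$, the inverse being taken on the support. Then the law of $H=\sum_iH_i$ has a density $\varrho$ on $(0,\infty)$, and almost everywhere
\[
\varrho(z)\le\frac{c_n}{\pi}\sqrt{\frac kz},\qquad c_n:=\frac{\sqrt{n(n-1)}}{n-2}.
\]
\end{lem}

\begin{proof}
We use the following results of \cite{BB}. The law of $H$ has no singular continuous part. It has an atom at $z$ only if $H_1$ has an atom of mass greater than $1-1/n$ at $z/n$. Its Cauchy transform $G$ satisfies, on the upper half-plane,
\begin{equation}\label{sub}
G=\tau\big((\omega-H_1)^{-1}\big),\qquad\text{where}\quad n\omega=z+(n-1)/G .
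\end{equation}
So $\varrho$ exists. For almost every $z>0$ with $\varrho(z)>0$, the function $G$ has a finite boundary value with $\operatorname{Im}G=-\pi\varrho$. At such a point $\operatorname{Im}\omega>0$, and \eqref{sub} still holds.

Put $\psi=\omega(\omega-H_1)^{-1}$ and $m=\tau(\psi)=\omega G$. The imaginary parts of \eqref{sub} give
\begin{equation}\label{im}
\pi\varrho=\frac{\operatorname{Im}\omega}{|\omega|^2}\,\tau(|\psi|^2)
=\frac{\operatorname{Im}\omega}{|\omega|^2}\,\frac{n|m|^2}{n-1}.
\end{equation}
Hence $\psi$ has variance $|m|^2/(n-1)$. Since $\psi=1$ with probability $1-p$, this variance is at least $\frac{1-p}{p}|1-m|^2\ge(n-1)|1-m|^2$. It follows that $|m|\le(n-1)/(n-2)$.

Next, $zG=nm-(n-1)$, and $|\omega-y|\ge y\operatorname{Im}\omega/|\omega|$ for $y>0$. Therefore
\[
\pi\varrho z=n\operatorname{Im}\omega\cdot\tau\big(H_1|\omega-H_1|^{-2}\big)\le\frac{k|\omega|^2}{\operatorname{Im}\omega}.
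\]
Multiplying by \eqref{im}, we get $\pi^2\varrho^2z\le c_n^2k$.
\end{proof}

\begin{thm}\label{upper}
Let $n\ge3$, let $X_1,\dots,X_n$ be free with a common law $\mu$, and put $\nu=n\mu$. Let $Y_i$ be self-adjoint with $\|Y_i-X_i\|\le\eps<r$, and let $x$ satisfy $\nu((x,\infty))\le1$. Put
\[
\rho(\lambda)=\Big(\int_{(-\infty,x]}\frac{d\mu(y)}{(\lambda-y)^2}\Big)^{1/2},\qquad
I=\int_{(x+r,\infty)}\rho\,d\nu,\qquad I'=\int_{(x+r,\infty)}\frac{d\nu(\lambda)}{\lambda-x},
\]
and $\beta=\frac{2\sqrt3}{\pi}\cdot\frac{n}{(n-2)(1-\eps/r)}$. Then
\[
\sF_{Y_1\lor\cdots\lor Y_n}(x)-\sF_{X_1\lor\cdots\lor X_n}(x)\le2\nu((x,x+r])+(\beta\eps I)^{2/3}+\sqrt2\,\beta\eps I' .
\]
\end{thm}

\begin{proof}
Put $P_i=\ind_{(x+r,\infty)}(X_i)$, $N_i=\ind_{(-\infty,x]}(X_i)$, $Q_i=\ind_{(-\infty,x]}(Y_i)$ and
\[
K=\bigvee_iP_i,\qquad E=K\land\bigwedge_iQ_i\land\bigwedge_i(P_i+N_i),\qquad\delta=\tau(E).
\]
By \eqref{join}, the difference to be estimated is at most $2\nu((x,x+r])+\delta$. We may assume that $\delta>(\beta\eps I)^{2/3}$. It then suffices to prove
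\begin{equation}\label{goal}
\delta^{3/2}\le\beta\eps\big(I+\sqrt{2\delta}\,I'\big)
\end{equation}
and to divide by $\sqrt\delta$. Fix $\eta>0$ and define
\[
a(\lambda)=\Big(\rho(\lambda)+\frac{\sqrt{2\delta}}{\lambda-x}+\eta\Big)^{-1/2}\quad\text{for }\lambda>x+r,
\]
and $a(\lambda)=0$ otherwise. Put $a_i=a(X_i)$, $H=\sum_ia_i^2$ and $T_i=a_iQ_iN_i$. The support of $H$ is $K$, and Lemma \ref{edge} applies with
\[
k=\int_{(x+r,\infty)}a^{-2}\,d\nu\le I+\sqrt{2\delta}\,I'+\eta .
\]

\emph{Step 1.} We claim that
\begin{equation}\label{step1}
(1-\eps/r)\|a_i\xi\|\le\|T_i\xi\|,\qquad\xi\in E .
\end{equation}
Let $A\ge r$ be the restriction of $X_i-x$ to $P_i$. Take a unit vector $\xi\in Q_i$ in the domain of $Y_i$, and a unit vector $\zeta$ in a bounded spectral subspace of $A$. Differentiating $\langle e^{s(Y_i-x)}\xi,A^{1/2}e^{-sA}\zeta\rangle$ in $s$, and then using the Cauchy--Schwarz inequality, we get
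\[
|\langle\xi,A^{1/2}\zeta\rangle|\le\eps\int_0^\infty\|A^{1/2}e^{-sA}\zeta\|\,ds
\le\frac{\eps}{\sqrt r}\Big(\int_0^\infty\langle Ae^{-s(2A-r)}\zeta,\zeta\rangle\,ds\Big)^{1/2}\le\frac{\eps}{\sqrt r}.
\]
Thus $\|A^{1/2}P_iQ_i\|\le\eps/\sqrt r$. The function $\rho$ is nonincreasing and $(\lambda-x)\rho(\lambda)$ is nondecreasing. Hence $a_0\le a(\lambda)\le a_0\sqrt{(\lambda-x)/r}$ for $\lambda>x+r$, where $a_0$ is the right limit of $a$ at $x+r$. So $\|a_iQ_i\|\le a_0\eps/r$. For $\xi\in E$ we have $a_i\xi=a_iQ_iP_i\xi+T_i\xi$ and $\|P_i\xi\|\le\|a_i\xi\|/a_0$. This proves \eqref{step1}.

\emph{Step 2.} We claim that every $M\in W^*(H)$ satisfies
\begin{equation}\label{step2}
\sum_i\|T_iM\|_2^2\le\frac{n\eps^2}{n-1}\int_{(x+r,\infty)}a(\lambda)^2\Big(\rho(\lambda)\|M\|+\frac{\|M\|_2}{\lambda-x}\Big)^2d\nu(\lambda).
\end{equation}
For $\lambda\ge x+r$ put $b=(\lambda-X_i)^{-1}N_i$. By (F2), the operators $b$ and $(P_i^\perp MM^*P_i^\perp)^{1/2}$ are free in the corner of $P_i^\perp$, and $\tau(P_i^\perp)\ge1-1/n$. Lemma \ref{norm} gives
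\[
\|bM\|\le\sqrt{\frac n{n-1}}\Big(\rho(\lambda)\|M\|+\frac{\|M\|_2}{\lambda-x}\Big).
\]
Let $\Delta=(\lambda,\lambda+d]$ and $P_\Delta=\ind_\Delta(X_i)$. The commutator $[X_i,Q_i]=[X_i-Y_i,Q_i]$ has norm at most $\eps$, and
\[
P_\Delta Q_iN_i=P_\Delta\big((\lambda-X_i)Q_i+[X_i,Q_i]\big)b .
\]
Hence $\|P_\Delta T_iM\|_2^2\le\mu(\Delta)(\sup_\Delta a)^2(d+\eps)^2\|bM\|^2$. Sum over $i$ and over a partition of $(x+r,\infty)$ into such intervals, and let $d\to0$. This proves \eqref{step2}.

\emph{Step 3.} Put $s=\pi^2\delta^2/(4c_n^2k)$, so that Lemma \ref{edge} reads $\varrho(z)\le\delta/(2\sqrt{sz})$. Let $M$ equal $\min\{1,\sqrt{s/H}\}$ on $K$ and $0$ on $K^\perp$. Then $\|M\|\le1$ and $\|M\|_2^2\le2\delta$. So the right side of \eqref{step2} is at most $n\eps^2k/(n-1)$.

Since $M$ is invertible on $K$, the range $E'\le K$ of $M^{-1}E$ has trace $\delta$. Also $MHM=\min\{H,s\}$. Applying \eqref{step1} to the vectors $M\xi$ with $\xi\in E'$, and taking the trace, we obtain
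\[
(1-\eps/r)^2\,\tau(E'\min\{H,s\})\le\sum_i\|T_iM\|_2^2\le\frac{n\eps^2k}{n-1}.
\]
On the other hand,
\[
\tau(E'\min\{H,s\})=\int_0^s\tau\big(E'\ind_{(z,\infty)}(H)\big)\,dz\ge\int_0^s\delta\big(1-\sqrt{z/s}\big)\,dz=\frac{\pi^2\delta^3}{12c_n^2k}.
\]
Therefore $\delta^{3/2}\le\beta\eps k$, and \eqref{goal} follows as $\eta\to0$.
\end{proof}

We return to normalized free samples. Put $w(\eps)=\eps^{|\gamma|}$ if $-1<\gamma<0$, and $w(\eps)=\eps\log(e/\eps)$ otherwise. For $y_0<A_n$ with $t(y_0)<\infty$, put
\[
I_n(y_0)=\int_{A_n}^\infty\Big(\int_{-\infty}^{y_0}\frac{d\mu_n(y)}{(\lambda-y)^2}\Big)^{1/2}d\nu_n(\lambda).
\]

\begin{lem}\label{special}
For $n\ge3$ and $0<\eps\le1$,
\[
D_\gamma(n,\eps)\le\frac1n+Cw(\eps)+\Big(\beta\eps I_n(y_0)+Cw(\eps)\sqrt{t(y_0)/n}\Big)^{2/3}.
\]
Here $\beta=\beta(n,\eps)\le C$. If $\gamma\notin(-1,0)$, then $\beta\to2\sqrt3/\pi$ as $n\to\infty$ and $\eps\to0$.
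\end{lem}

\begin{proof}
Apply Theorem \ref{upper} at $x\ge A_n$. If $\gamma\notin(-1,0)$, then $\nu_n$ has density at most $C$ on $(A_n,\infty)$, and we take $r=2w(\eps)$. If $\gamma\in(-1,0)$, then an interval of length $d$ has $\nu_n$-measure at most $d^{|\gamma|}$, and we take $r=2\eps$. In both cases $\nu_n((x,x+r])+\eps I'\le Cw(\eps)$. Splitting the integral defining $\rho$ at $y_0$ gives $I\le I_n(y_0)+I'\sqrt{t(y_0)/n}$. This bounds $\sF_{\tW}-\sF_{W_n}$ from above on $[A_n,\infty)$, and by monotonicity on all of $\R$.

In the other direction, $Y_i\le X_i+\eps$ gives $\sF_{Y_i}(x)\ge\sF_{X_i}(x-\eps)$. The trace of a join is at most the sum of the traces, so
\[
\sF_{\tW}(x)\ge\sF_{W_n}(x-\eps)\ge\sF_{W_n}(x)-Cw(\eps).
\]
Now use \eqref{ueda}.
\end{proof}

\section{Lower bounds}\label{sec:ex}

Since $\Psi_\gamma(A_n)=0$, the Kolmogorov distance is at least $\tau(E)$ whenever a projection $E$ lies below every $\ind_{(-\infty,A_n]}(Y_i)$. We arrange this with the direct rotation of \cite{DK}.

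\begin{lem}\label{rot}
Let $P=\ind_{(x,\infty)}(X)$ and $B\in P\cM P^\perp$, with $\|B\|<1$ and with $XB$ and $XB^*$ bounded. Let $E$ be a projection with $PE=BE$. Then there is a unitary $u$ such that $Y=uXu^*$ satisfies
\[
E\le\ind_{(-\infty,x]}(Y),\qquad\|Y-X\|\le(1-\|B\|)^{-2}\|[X,B]\| .
\]
\end{lem}

\begin{proof}
Put $K=B-B^*$ and $u=\varphi(K)$, where $\varphi(z)=(1+z)(1-z^2)^{-1/2}$. Then $u$ is unitary, and $K^2$ commutes with $P$. So $u$ maps $P^\perp$ onto $\{\xi+B\xi:\xi\in P^\perp\}$, which contains $E$. We have $\|K\|=\|B\|$ and $\|[X,K]\|=\|[X,B]\|$. The Taylor coefficients of $\varphi$ are nonnegative, so $\|[X,u]\|\le\varphi'(\|B\|)\|[X,B]\|$. Finally, $\varphi'(z)\le(1-z)^{-2}$ on $[0,1)$.
\end{proof}

In both constructions we use the algebra $\cD=\bigoplus_{i=1}^nL^\infty((A_n,\infty),\mu_n)$, whose total mass is one. Let $p_i$ be the unit of the $i$-th summand. A function $\varphi$ on $(A_n,\infty)$ is regarded as the element $(\varphi,\dots,\varphi)$, so that $\tau(\varphi)=\int_{A_n}^\infty\varphi\,d\nu_n$.

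\subsection{The exponent $2/3$}
Let $g,f\ge0$ be bounded Borel functions, supported in $(A_n,\infty)$ and $(-\infty,A_n]$ respectively, such that $\lambda g(\lambda)$ and $\lambda f(\lambda)$ are bounded. Call $(g,f)$ \emph{$\kappa$-admissible} if $0<\|g\|_\infty\le\kappa\|g\|_{L^1(\nu_n)}$ and $0<\|f\|_\infty\le\kappa\|f\|_{L^2(\mu_n)}$. Put
\[
R(g,f)=\frac{\|\lambda g\|_\infty\|f\|_\infty+\|g\|_\infty\|\lambda f\|_\infty}{\|g\|_{L^1(\nu_n)}\|f\|_{L^2(\mu_n)}} .
\]

\begin{prop}\label{ex1}
For all $\kappa,\eta>0$ there is $N$ with the following property. If $N/n\le\delta\le1/N$ and $(g,f)$ is $\kappa$-admissible, then there are a normalized free sample and unitary conjugates $Y_i$ of $X_i$ such that
\[
\sF_{\tW}(A_n)\ge\delta,\qquad\|Y_i-X_i\|\le(1+\eta)\frac{\pi}{2\sqrt3}R(g,f)\,\delta^{3/2}.
\]
\end{prop}

\begin{proof}
Normalize $\|g\|_{L^1(\nu_n)}=\|f\|_{L^2(\mu_n)}=1$. Below, $o(1)$ denotes a number or an operator which tends to zero in norm as $\delta+1/(n\delta)\to0$, uniformly for fixed $\kappa$.

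Let $Z$ be circular and free from $\cD$, and let $\cA=W^*(Z,\cD)$. Write the polar decompositions $Zp_i=V_i|Zp_i|$, and put $V=\sum_iV_i$ and $J=\sum_i|Zp_i|$. Then $Z^*=JV^*$, and $J=1+o(1)$ by Lemma \ref{norm}. Set $\varphi(X_i)=V_i\varphi V_i^*$ for bounded $\varphi$ supported in $(A_n,\infty)$. These operators belong to $W^*(Zp_i\cD Z^*)$. By (F1) and (F2), they can be completed to a normalized free sample. Put $P_i=\ind_{(A_n,\infty)}(X_i)=V_iV_i^*$.

Choose $s$ so that $F=\ind_{[0,s]}(Z^*Z)$ has trace $\delta$. By (F1),
\[
\|FZ^*\|^2=s\sim\frac{\pi^2\delta^2}4,\qquad\|FZ^*\|_2^2\sim\frac{\pi^2\delta^3}{12}.
\]
By Lemma \ref{norm}, $FJgF=F+o(1)$. So $gF$ has a closed range $F'$ of trace $\delta$. Choose a projection $E\in\cA$ of trace $\delta$ below the kernel of $(1-F')V^*$.

For $\xi\in E$ we have $V^*\xi=g\zeta$ with $\zeta\in F$. Applying $FJ$ gives $\zeta=(FJgF)^{-1}FZ^*\xi$, the inverse being taken on $F$. Since $P_i\xi=V_ig\zeta=g(X_i)V_i\zeta$, we get
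\[
P_iE=g(X_i)C_i,\qquad C_i:=V_i(FJgF)^{-1}FZ^*E .
\]
Lemma \ref{norm} gives $\|p_iFZ^*\|\le\|FZ^*\|_2+\sqrt{s/n}$ and $\|p_iF\|\le\sqrt\delta+n^{-1/2}$. Therefore
\[
\|C_i\|\le\|p_iFZ^*\|+o(1)\|p_iF\|\sqrt s\le(1+o(1))\frac{\pi}{2\sqrt3}\delta^{3/2}.
\]
In particular, $P_iE=o(1)$.

The range of $P_i^\perp E$ has trace at most $\delta$. By (F2), it is free from $f(X_i)$ in the corner of $P_i^\perp$. Lemma \ref{norm} now shows that $G_i:=Ef(X_i)^2E=E+o(1)$. Define
\[
B_i=P_iEG_i^{-1}Ef(X_i)^2=g(X_i)\,\big[C_iG_i^{-1}Ef(X_i)\big]\,f(X_i).
\]
Then $B_iE=P_iE$, and the bracket has norm at most $\|C_i\|\|G_i^{-1/2}\|=(1+o(1))\|C_i\|$. Hence $B_i=o(1)$ and $\|[X_i,B_i]\|\le(1+o(1))R(g,f)\|C_i\|$. Lemma \ref{rot} completes the proof.
\end{proof}

\subsection{The logarithm}
In this subsection $\eps$ is small, and $O$ and $o$ refer to $\eps\to0$. Put $L=\lfloor\frac1{10}\log_2(1/\eps)\rfloor$. For $0\le j\le L$, let $q_j\in\cD$ be the indicator of
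\[
\{\lambda>A_n:\ 2^{-j-2}<\nu_n((A_n,\lambda])\le2^{-j-1}\}.
\]
Thus $\tau(q_j)=2^{-j-2}$. Put $q=\sum_jq_j$.

We use crossed products by $\mathbb Z/2\mathbb Z$ as follows. A trace-preserving involutive automorphism of $\cM$ is implemented, in the crossed product, by a self-adjoint unitary $S$ with $\tau(Sa)=0$ for all $a\in\cM$. If the automorphism fixes a projection $E$, then $E(1+S)/2$ is a projection of trace $\tau(E)/2$.

\begin{lem}\label{core}
In some tracial $W^*$-probability space containing $\cD$, there are circular elements $Z,Z'$, a projection $E$ and an operator $\Theta=q\Theta$ commuting with $\cD$, such that $Z,Z',\cD$ are free and
\[
Z^*E=\Theta Z'^*E,\qquad\tau(E)\ge\eps L/16,\qquad\|q_j\Theta\|\le2^{j+2}\eps\quad(0\le j\le L).
\]
\end{lem}

\begin{proof}
We first solve the equation approximately, using $q_1,\dots,q_L$. We then use $q_0$ to solve it exactly. Put
\[
\theta=\sum_{j=1}^L2^{j+2}\eps\,q_j,\qquad\sigma=\tau(\theta)=\eps L,\qquad\text{so that}\quad\|\theta\|\le4\eps^{9/10}.
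\]

\emph{Step 1.} Let $\cR_0$ be a $\mathrm{II}_1$ factor containing a quarter-circular element $\Lambda$. Take another quarter-circular element $\Lambda'$ and Haar unitaries $U,U'$, such that $\cR_0,\Lambda',U,U',\cD$ are free. Then $Z_0^*=U\Lambda$ and $Z_0'^*=U'\Lambda'$ are circular, and $Z_0,Z_0',\cD$ are free.

Apply Lemma \ref{neutral} to $\Lambda^2-\sigma^2$ in the corner of $\cR_0$ given by $\ind_{[0,2\sigma]}(\Lambda)$. We obtain a projection $E_0\le\ind_{[0,2\sigma]}(\Lambda)$ with $E_0\Lambda^2E_0=\sigma^2E_0$ and $\sigma/2\le\tau(E_0)\le2\sigma$. By Lemma \ref{norm}, $E_0\Lambda'^2E_0=E_0+O(\sqrt\sigma)$. So there are unitaries $u,u'\in\cR:=W^*(\cR_0,\Lambda')$ with
\[
Z_0^*E_0=\sigma UuE_0,\qquad Z_0'^*E_0=U'u'E_0+O(\sqrt\sigma).
\]
The elements $Uu$ and $U'u'$ are free Haar unitaries, free from $W^*(\cR,\cD)$. Exchanging them defines an automorphism that fixes $\cR$ and $\cD$. Let $S$ implement it, and put $T=Z_0^*-\theta SZ_0'^*$. For a unit vector $\zeta\in E_0(1+S)/2$ we have $SU'u'\zeta=Uu\zeta$, and therefore
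\[
T\zeta=(\sigma-\theta)Uu\zeta+O(\|\theta\|\sqrt\sigma).
\]

Let $F=U\ind_{[0,\sqrt\sigma]}(\Lambda)U^*$. This projection is free from $\cD$, has trace at most $\sqrt\sigma$, and contains $Uu\zeta=\sigma^{-1}U\Lambda\zeta$. Since $\tau(\sigma-\theta)=0$, Lemma \ref{norm} gives $\|F(\sigma-\theta)Uu\zeta\|\le4\sigma^{1/4}\|\theta\|$. Put
\[
\zeta'=\Lambda^{-1}U^*(1-F)(\theta-\sigma)Uu\zeta .
\]
Then $\|\zeta'\|\le2\|\theta\|/\sqrt\sigma=o(1)$ and $Z_0^*\zeta'=(1-F)(\theta-\sigma)Uu\zeta$. Hence
\[
\|T(\zeta+\zeta')\|=O\big(\|\theta\|\sigma^{1/4}+\|\theta\|^2\sigma^{-1/2}\big)=o(\eps).
\]
We have $\tau(1-q_0)=3/4$ and $T=Z_0^*+o(1)$. By (F1), the operator $(1-q_0)T$ has a right inverse on $1-q_0$ of norm $O(1)$. Using it, we find $\zeta''$ of norm $o(\eps)$ such that $\xi=\zeta+\zeta'+\zeta''$ satisfies $(1-q_0)T\xi=0$. Moreover, $\|q_0Z_0^*\xi\|=\|q_0T\xi\|=o(\eps)$. Lemma \ref{norm}, applied to the projection $U'u'E_0(U'u')^*$ and to $q_0$, gives $\|q_0Z_0'^*\xi\|=1/2+o(1)$.

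The map $\zeta\mapsto\xi$ is given by an element of the crossed product within $o(1)$ of $E_0(1+S)/2$. Its range $E_1$ therefore has trace at least $\sigma/4$, and
\begin{equation}\label{approx}
(1-q_0)Z_0^*\xi=\theta SZ_0'^*\xi,\qquad\|q_0Z_0^*\xi\|\le\eps\|q_0Z_0'^*\xi\|,\qquad\xi\in E_1 .
\end{equation}

\emph{Step 2.} Embed everything in a $\mathrm{II}_1$ factor $\cN$. Put $a=q_0Z_0^*E_1$ and $b=q_0Z_0'^*E_1$; the latter is bounded below on $E_1$. Let $c_0^2$ be a median of $|b|^{-1}a^*a|b|^{-1}$ in $E_1\cN E_1$. By \eqref{approx} we have $0\le c_0\le\eps$. Apply Lemma \ref{neutral} to $|b|^{-1}a^*a|b|^{-1}-c_0^2$, and take the image of the resulting subspace under $|b|^{-1}$. This gives $E_2\le E_1$ with $\tau(E_2)\ge\sigma/8$ and $|aE_2|=c_0|bE_2|$. Thus
\[
aE_2=c_0u_0bE_2\quad\text{for a unitary }u_0\text{ of }q_0\cN q_0 .
\]

Form the free product of $\cN$ with $L(\mathbb F_2)\oplus\C$, amalgamated over $\C q_0\oplus\C(1-q_0)$. This adjoins free Haar unitaries $v,v'$ of the corner of $q_0$, free from $q_0\cN q_0$. Define
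\[
Z^*=(v+1-q_0)Z_0^*,\qquad Z'^*=(v'+1-q_0)Z_0'^* .
\]
By associativity of free products, $W^*(Z_0,Z_0')$ is free from $W^*(\cD,v,v')$. Hence $Z,Z'$ are again circular, and $Z,Z',\cD$ are free.

The pair $vu_0,v'$ is also a pair of free Haar unitaries, free from $q_0\cN q_0$. So exchanging them defines an automorphism that fixes $\cN$. Let $S_0$ implement it, and put $E=E_2(1+S_0)/2$. Then $\tau(E)\ge\sigma/16$, and for $\xi\in E$,
\[
q_0Z^*\xi=c_0vu_0b\xi=c_0S_0v'b\xi=c_0S_0q_0Z'^*\xi .
\]
Since $\theta S=\theta S(1-q_0)$, the identity in \eqref{approx} also holds for $Z,Z'$. So $\Theta=\theta S+c_0q_0S_0$ has the required properties.
\end{proof}

\begin{prop}\label{ex2}
If $\eps$ is small enough and $n\ge\eps^{-1/2}$, there are a normalized free sample and unitary conjugates $Y_i$ of $X_i$ such that $\|Y_i-X_i\|\le C\eps$ and $\sF_{\tW}(A_n)\ge c\eps\log(1/\eps)$.
\end{prop}

\begin{proof}
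For $\lambda$ in the support of $q$, define $\lambda^-<A_n$ by $\nu_n([\lambda^-,A_n])=\nu_n([A_n,\lambda])$. This reflection preserves measure. The density of $\nu_n$ is at least $c$ at all $x$ with $1/2\le\nu_n((x,\infty))\le3/2$. Hence
\begin{equation}\label{scale}
\lambda-A_n\le C2^{-j},\qquad A_n-\lambda^-\le C2^{-j}\qquad\text{on the support of }q_j .
\end{equation}

Take $Z,Z',E,\Theta$ from Lemma \ref{core}. By Lemma \ref{norm}, the Gram matrix of the three operators $Z(1-q)p_i$, $Zqp_i$, $Z'qp_i$ is within $O(n^{-1/2})$ of the identity. Block Gram--Schmidt orthogonalization in this order gives partial isometries $V_i^0,V_i^+,V_i^-$ with orthogonal ranges. Their initial projections are $(1-q)p_i$, $qp_i$, $qp_i$. On their ranges, let $X_i$ act as
\[
V_i^0\lambda V_i^{0*}+V_i^+\lambda V_i^{+*}+V_i^-\lambda^-V_i^{-*}.
\]
Its spectral projections belong to the algebra generated by $Zp_i\cD Z^*$ and $Z'p_i\cD Z'^*$. By (F1) and (F2), these operators can be completed to a normalized free sample.

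Let $\xi\in E$ and $\xi^\pm=V_i^{\pm*}\xi$. Since $(1-q)Z^*\xi=0$, we have $V_i^{0*}\xi=0$. Consequently
\[
qp_iZ^*\xi=(1+O(n^{-1/2}))\xi^+,\qquad qp_iZ'^*\xi=(1+O(n^{-1/2}))\xi^-+O(n^{-1/2})\xi^+,
\]
where the error terms are operators independent of $\xi$. Solving $qp_iZ^*\xi=\Theta qp_iZ'^*\xi$ for $\xi^+$, we get $\xi^+=\Theta_i\xi^-$ with
\[
\Theta_i=\Theta p_i+O(n^{-1/2}\|\Theta\|)=\Theta p_i+o(\eps).
\]
Thus $B_i=V_i^+\Theta_iV_i^{-*}$ satisfies $B_iE=\ind_{(A_n,\infty)}(X_i)E$ and $B_i=o(1)$. By \eqref{scale},
\[
\|[X_i,B_i]\|\le C\max_j2^{-j}\|q_j\Theta\|+o(\eps)\le C\eps .
\]
Now apply Lemma \ref{rot}.
\end{proof}

\subsection{Consequences}

\begin{lem}\label{basic}
For $n\ge3$ and $0<\eps\le1$ we have $D_\gamma(n,\eps)\ge c(1/n+w(\eps))$. If $\gamma\notin(-1,0)$, unitary conjugates suffice for this bound.
\end{lem}

\begin{proof}
Take $Y_i=X_i$. At the point where $t=1$, the error is $1-n(1-e^{-1/n})\ge1/(3n)$. If $-1<\gamma<0$, then $Y_i=X_i-\eps$ gives the error $\eps^{|\gamma|}$ at the point $-\eps$. Otherwise, for small $\eps$ we have $D_\gamma(n,C\eps)\ge c\eps\log(1/\eps)$. This follows from Proposition \ref{ex2} if $n\ge\eps^{-1/2}$, and from the bound $1/(3n)$ if $n<\eps^{-1/2}$. It remains to rescale $\eps$ and use monotonicity in $\eps$.
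\end{proof}

\begin{lem}\label{crit}
Let $\gamma\ge0$ or $\gamma<-2$. Theorems \ref{main} and \ref{sharp} hold for $\gamma$ if the following two conditions are satisfied as $n\to\infty$.
\begin{itemize}
\item[(U)] There are $y_n<A_n$ with $I_n(y_n)\le(1+o(1))h_n$ and $\sqrt{t(y_n)/n}\,\log n=o(h_n)$.
\item[(L)] For every $\eta>0$ there are $\kappa$ and, for all large $n$, $\kappa$-admissible pairs $(g_n,f_n)$ with $R(g_n,f_n)\le(1+\eta)/h_n$.
\end{itemize}
\end{lem}

\begin{proof}
For $\eps\ge n^{-2}$ we have $w(\eps)\le C\eps\log n$. So (U) and Lemma \ref{special} give
\[
D_\gamma(n,\eps)\le\frac1n+Cw(\eps)+\big((1+o(1))\beta h_n\eps\big)^{2/3}.
\]
For $\eps<n^{-2}$ we have $D_\gamma(n,\eps)\le D_\gamma(n,n^{-2})=O(1/n)$, and for bounded $n$ we use $D_\gamma\le1$. This proves the upper bound in Theorem \ref{main}; for $\gamma>0$, note that $w(\eps)\le C\eps^{2/3}$. The hypothesis of Theorem \ref{sharp} forces $\eps_n\to0$, and $\eps_n\ge n^{-2}$ for large $n$. So its upper bound follows too.

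By (L) and Proposition \ref{ex1}, for every $\eta>0$ there is $N$ such that
\[
D_\gamma\Big(n,\ \frac{(1+\eta)^2\pi}{2\sqrt3\,h_n}\,\delta^{3/2}\Big)\ge\delta\qquad\text{whenever }\frac Nn\le\delta\le\frac1N,
\]
and unitary conjugates suffice. This gives the lower bound in Theorem \ref{sharp}. For Theorem \ref{main}, take $\eta=1$ and $\delta=c(h_n\eps)^{2/3}$ with $c$ small. Then either $D_\gamma(n,\eps)\ge\delta$ or $\delta<N/n$. In both cases Lemma \ref{basic} completes the proof.
\end{proof}

\section{Free Gumbel case}

\begin{proof}[Proof of Theorems \ref{main} and \ref{sharp} for $\gamma=0$]
Here $A_n\to0$. Choose $y_n=-\log n+6\log\log n$. Then
\[
I_n(y_n)\le\frac1{A_n-y_n}\sim\frac1{\log n},\qquad\sqrt{t(y_n)/n}\,\log n=\frac1{\log^2n},
\]
which is (U). Let $g_n$ and $f_n$ be the indicators of $(A_n,\sqrt{\log n}\,]$ and $[-\log n-\sqrt{\log n},A_n]$. Both $\|g_n\|_{L^1(\nu_n)}$ and $\|f_n\|_{L^2(\mu_n)}$ tend to $1$. So $R(g_n,f_n)\sim\log n$, which gives (L).
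\end{proof}

\begin{example}
For $\eps_n=1/n$, Theorem \ref{sharp} gives $D_0(n,1/n)\sim\big(2\sqrt3/(\pi n\log n)\big)^{2/3}$. For a classical independent sample, a perturbation of this size costs only $O(1/n)$.
\end{example}

\section{Free Fr\'echet case}

\begin{proof}[Proof of Theorems \ref{main} and \ref{sharp} for $\gamma>0$]
Here $A_n\to1$. Choose $y_n=n^{-1/(2\gamma)}$, so that $t(y_n)=\sqrt n$. Then (U) holds, because
\[
I_n(y_n)\le\int_{A_n}^\infty\frac{\gamma\lambda^{-\gamma-1}}{\lambda-y_n}\,d\lambda\longrightarrow\frac{\gamma}{\gamma+1}.
\]
Take $g_n(\lambda)=\lambda^{-1}\ind_{(A_n,\infty)}(\lambda)$ and $f_n=\ind_{(0,y_n]}$. Then $\|g_n\|_{L^1(\nu_n)}\to\gamma/(\gamma+1)$ and $\|f_n\|_{L^2(\mu_n)}\to1$. The numerator of $R(g_n,f_n)$ is $1+y_n/A_n\to1$. This gives (L).
\end{proof}

\begin{example}
Take $n$ free variables with law $\Phi_1$, and perturb each by an operator of norm at most $1$ before dividing by $n$. The worst Kolmogorov distance to $\Psi_1$ is then $D_1(n,1/n)\sim(\sqrt3/(\pi n))^{2/3}$. This holds even if all the perturbed variables must keep the law $\Phi_1$.
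\end{example}

\section{Free Weibull case}

Put $\alpha=|\gamma|$. Here $A_n\to-1$, and under $\mu_n$ the variable $|y|^\alpha/n$ is standard exponential.

\begin{proof}[Proof of Theorems \ref{main} and \ref{sharp} for $\gamma<-2$]
We have
\[
\int y^{-2}\,d\mu_n(y)=n^{-2/\alpha}\,\Gamma(1-2/\alpha)=h_n^2 .
\]
Choose $y_n=-(\log n)^{1/\alpha}$. For $y\le y_n$ and $\lambda>A_n$ we have $\lambda-y\ge(1-o(1))|y|$. Hence $I_n(y_n)\le(1+o(1))h_n$. Since $\alpha>2$, we also have $n^{-1/2}\log^{3/2}n=o(h_n)$. This is (U).

For fixed $s>0$, take $g_n=\ind_{(A_n,0)}$ and $f_n(\lambda)=|\lambda|^{-1}\ind_{(-\infty,-(sn)^{1/\alpha}]}(\lambda)$. Then $\|g_n\|_{L^1(\nu_n)}=1$ and
\[
\|f_n\|_\infty=(sn)^{-1/\alpha},\qquad\|f_n\|_{L^2(\mu_n)}^2=n^{-2/\alpha}\int_s^\infty u^{-2/\alpha}e^{-u}\,du .
\]
For large $n$ the pair is $\kappa$-admissible, with $\kappa$ independent of $n$, and the numerator of $R(g_n,f_n)$ tends to $1$. Taking $s$ small gives (L).
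\end{proof}

\begin{proof}[Proof of Theorem \ref{main} for $-2\le\gamma<0$]
By Lemma \ref{basic}, it remains to show that $D_\gamma(n,\eps)\le C(1/n+w(\eps))$. Apply Lemma \ref{special} with $y_0=2A_n$. Then $t(y_0)\le C$ and
\[
I_n(y_0)^2\le\frac{4\alpha}n\int_1^\infty u^{\alpha-3}e^{-u^\alpha/n}\,du\le
\begin{cases}C/n,&\alpha<2,\\ C(\log n)/n,&\alpha=2.\end{cases}
\]
Suppose that $\alpha<2$, or that $\alpha=2$ and $\eps\le n^{-1/2}$. Then $\eps I_n(y_0)\le Cw(\eps)/\sqrt n$, and we conclude from
\[
\big(w(\eps)/\sqrt n\big)^{2/3}\le w(\eps)+1/n .
\]
In the remaining case $I_n(y_0)^2\le C\eps$, so $(\eps I_n(y_0))^{2/3}\le C\eps$, and the same inequality finishes the proof.
\end{proof}

\begin{remark}
The transition at $\gamma=-2$ occurs because $\int y^{-2}\,d\Phi_\gamma(y)$ is finite for $\gamma<-2$ and infinite for $-2\le\gamma<0$. In the first case, the optimal rotation in Proposition \ref{ex1} turns the top eigenvectors of $X_i$ toward the bulk of its spectrum.
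\end{remark}

\begin{remark}
The upper bounds hold in every ambient algebra, while our examples are built in algebras larger than $W^*(X_1,\dots,X_n)$. We do not know whether the factor $\log(e/\eps)$ in Theorem \ref{main} is still needed if the perturbations must belong to $W^*(X_1,\dots,X_n)$.
\end{remark}

\end{document}
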